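# Limits of state reduction for $K$-step opacity in modular systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far an algorithm can shrink one component of a modular system without changing the opacity of the whole. Components are nondeterministic finite automata that synchronize only on observable events, and their secrets are joined by disjunction or by conjunction. An abstraction is *exact* if it preserves $K$-step opacity, for every $K$, in every environment that does not use the local events. We prove that a smallest exact abstraction over a given alphabet is computable if and only if the alphabet has at most one shared event or no observable local event. For every other alphabet and every algorithm producing exact abstractions, there are $n$-state components, all with the same exact quotient of constant size, from which the algorithm removes at most $\log_2 n+O(1)$ states. This remains true if the algorithm may distort $K$ by $o(K)$. In contrast, if $K$ may be distorted by $\delta K$ for any fixed $\delta>0$, then over every alphabet one can compute an abstraction no larger than the smallest exact one.

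## 1 Introduction

Many secrets need to be kept only for a while. A discrete event system is *$K$-step opaque* if an intruder, who knows the model and sees the observable events, can never be sure that the system was in a secret state at a particular point at most $K$ observations ago [2]. Current-state and infinite-step opacity are the cases $K=0$ and $K=\infty$. These properties can be verified with observer constructions [3, 4].

For a system of interacting automata, the cost of verification makes it attractive to reduce the components first. Mohajerani and Lafortune [1] merge states by *opaque observation equivalence*. They prove that this preserves $K$-step opacity for every $K$, whatever the other components are, under both of their joint secrecy rules $\|_\lor$ and $\|_\land$. Related simulation relations are studied in [5].

Compositional nonblocking verification, to which [1] then passes, gains much of its strength from *local events*, which occur in only one component [6]. Its limits are described by conflict equivalence [7]. Noori-Hosseini, Lennartson and Hadjicostis [8] exploit local events for current-state opacity, by hiding them after the observers are built. For $K$-step opacity they cannot simply be hidden, because each observable local event counts towards $K$.

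This paper asks what the best possible replacement for the abstraction step of [1] is. *Given a component and the set of events it shares, can one compute a smallest automaton that preserves $K$-step opacity for every $K$ in every environment?* We call an automaton with this preservation property an exact abstraction. In the model of [1], the answer is the same for both secrecy rules.

1. A smallest exact abstraction over the component's alphabet is computable if there is at most one shared event or no observable local event (Theorem 3).
2. Over every other alphabet, every algorithm leaves more than $n-\log_2 n-O(1)$ of the $n$ states in some components that have an exact quotient of constant size. This holds even if it may invent new local events and distort $K$ by $o(K)$. The components and the constants depend on the algorithm (Theorem 4).
3. Over every alphabet, the optimal size can be attained if $K$ may be distorted by a factor $1+\delta$, for any $\delta>0$ (Theorem 2).

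The proofs translate abstraction into comparison of min-plus automata. They use Krob's undecidability theorem [9, 10] and the approximate comparison algorithm of Colcombet and Daviaud [11]. The third result follows quickly from [11] once the translation is available.

The closest negative result that we know is due to Almagor, Arbel and Sheinvald [12], who show that minimizing the width of a min-plus automaton is undecidable. Their reduction, like ours, adds a branch of weight zero to a given automaton. Our second result needs more, since it bounds the number of states nearly optimally, tolerates sublinear error, and applies to components that can be exponentially smaller than their min-plus automata.

Section 2 fixes the model and Section 3 defines the abstractions. Section 4 gives the translation. The algorithms are in Section 5 and the lower bound is in Section 6. Section 7 concludes, and the Appendix proves two routine lemmas.

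## 2 Modeling framework

### 2.1 Automata and composition

An *automaton* $G=\langle\Sigma_G,Q,\to,Q^\circ,Q^S\rangle$ has a finite alphabet $\Sigma_G$ of observable events, a finite state set $Q$, a nonempty set $Q^\circ$ of initial states, and a set $Q^S$ of secret states. Transitions are labeled by events of $\Sigma_G$ or by the unobservable event $\tau\notin\Sigma_G$.

We write $q\overset{s}{\Rightarrow}q'$ if some path from $q$ to $q'$ has label $s$ after $\tau$ is erased, and we then say that $q$ *executes* $s$. For $X\subseteq Q$, let $X\cdot s$ be the set of states reached in this way from $X$. The language $L(G)$ consists of the strings executed by initial states.

In the synchronous composition of $G$ and $T$, the events of $\Sigma_G\cap\Sigma_T$ are executed jointly. All other events, including $\tau$, move only one automaton. A pair of states is secret in $G\|_\lor T$ if at least one of them is secret, and in $G\|_\land T$ if both are. Throughout, one of these operators is fixed and written $\|$. Every result holds for both choices.

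A *quotient* of $G$ is obtained by merging the classes of an equivalence relation that never relates a secret state to a non-secret state. A class inherits the transitions of its members, and it is initial if one of them is.

### 2.2 Opacity and delay

After observing $st$, the intruder's estimate of the state reached after $s$ is
$$E_G(s,t)=\{q\in Q^\circ\cdot s \mid q\text{ executes }t\}.$$

**Definition 1.** The pair $(s,t)$ is *revealing* if $\emptyset\ne E_G(s,t)\subseteq Q^S$. The *delay* $d(G)$ is the least $|t|$ over all revealing pairs, where $\min\emptyset=\infty$. The automaton is *$K$-step opaque* if $d(G)>K$, and *infinite-step opaque* if $d(G)=\infty$.

This is the standard notion, checked by the two-way observer in [1, 3].

### 2.3 Min-plus automata

A *min-plus automaton* is a nondeterministic finite automaton with initial and final states and integer weights on its transitions. It maps a word to the least total weight of an accepting run, or to $\infty$ if there is none. It is a *distance automaton* if all weights are nonnegative. We call it *nonpositive* if it maps every word to a value at most $0$.

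**Proposition 1** ([9]; [10, Theorem 1]). *It is undecidable whether a min-plus automaton over two letters, with weights in $\{-1,1\}$, is nonpositive.*

The statement in [10] concerns max-plus automata and nonempty words. To obtain ours, negate the weights and add an isolated state that is both initial and final.

**Proposition 2** ([11]). *There is a terminating algorithm that, given a rational $\delta>0$ and distance automata computing $f$ and $g$, answers "yes" if $f\le(1-\delta)g$ and "no" if $f\not\le g$. In the remaining cases it may give either answer.*

## 3 Opacity-preserving abstraction

Fix a finite set $\Gamma$ of *shared events*. A *component* is an automaton whose alphabet contains $\Gamma$, and its other observable events are its *local events*. The projection $P$ erases all events outside $\Gamma$.

An *environment* for components $G$ and $H$ is an automaton $T$ whose alphabet contains no local event of $G$ or $H$. It stands for the composition of the rest of the system. If $T$ lacks an event of $\Gamma$, adding that event as a self-loop at every state changes neither $G\|T$ nor $H\|T$. We therefore assume that $T$ is also a component.

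**Definition 2.** For $\theta\ge1$ and $\beta\ge0$, write $H\preceq_{\theta,\beta}G$ if
$$d(H\|T)\le\theta\, d(G\|T)+\beta\qquad\text{for every environment }T.$$

- $H$ is a *$\theta$-abstraction* of $G$ if $H\preceq_{\theta,0}G$ and $G\preceq_{\theta,0}H$.
- $H$ is an *exact abstraction* of $G$ if it is a $1$-abstraction.
- $H$ is an *asymptotically exact abstraction* of $G$ if for every $\theta>1$ there is $\beta$ with $H\preceq_{\theta,\beta}G$ and $G\preceq_{\theta,\beta}H$.

Exactness means that $G\|T$ and $H\|T$ are $K$-step opaque for the same values of $K$. By [1], opaque observation equivalence gives exact quotients. Asymptotic exactness allows a delay $K$ to become $K\pm o(K)$. The error term may depend on $G$ and $H$ and need not be computable.

**Example 1.** Let $\Gamma=\{a\}$ and let $c$ be local. The component $G$ has initial states $q_0$ and $z$, and only $q_0$ is secret. Its transitions are
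$$z\xrightarrow{c}z,\qquad q_{i-1}\xrightarrow{c}q_i,\qquad q_i\xrightarrow{a}q_f\qquad(1\le i\le n).$$
No two states execute the same strings, so opaque observation equivalence merges nothing. Replacing $c$ by $\tau$ is unsound, as it changes $d(G)$ from $2$ to $\infty$. Nevertheless, Example 2 will show that $G$ has an exact quotient with four states.

## 4 Transforming abstraction to comparison of distance automata

Section 4.1 describes a component by two cost functions on shared strings. Section 4.2 uses them to eliminate the environment from Definition 2. Section 4.3 shows that distance automata compute the resulting functions.

### 4.1 Costs of windows

A *window* is a pair $(u,v)\in\Gamma^*\times\Gamma^*$. For a component $G$, define
$$\begin{aligned}
\rho_G(u,v)&=\min\{|t| : P(s)=u,\ P(t)=v,\ (s,t)\text{ is revealing in }G\},\\
\lambda_G(u,v)&=\min\{|t| : P(s)=u,\ P(t)=v,\ st\in L(G)\}.
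\end{aligned}$$
Let $\bar\rho_G(u,v)=\rho_G(u,v)-|v|$ and $\bar\lambda_G(u,v)=\lambda_G(u,v)-|v|$. These count only local events, and $0\le\bar\lambda_G\le\bar\rho_G$.

**Proposition 3.** *Let $G$ and $T$ be components with $\Sigma_G\cap\Sigma_T=\Gamma$. With all functions evaluated at $(u,v)$,*
$$d(G\|_\land T)=\min_{(u,v)}\ (\rho_G+\bar\rho_T),\tag{1}$$
$$d(G\|_\lor T)=\min_{(u,v)}\ \min\{\rho_G+\bar\lambda_T,\ \lambda_G+\bar\rho_T\}.\tag{2}$$

*Proof.* Let $s_G,t_G$ and $s_T,t_T$ be the projections of $s,t$ to the two alphabets. By Lemma 3 in the Appendix,
$$E_{G\|T}(s,t)=E_G(s_G,t_G)\times E_T(s_T,t_T).$$
Under $\|_\land$, the pair $(s,t)$ is therefore revealing exactly when both projected pairs are. Under $\|_\lor$, it is revealing exactly when one projected pair is revealing and the other has a nonempty estimate. An estimate is nonempty exactly when the concatenation of its two strings is in the language.

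Pairs $(s_G,t_G)$ and $(s_T,t_T)$ come from a common $(s,t)$ exactly when they project to the same window $(u,v)$. In that case $|t|=|t_G|+|t_T|-|v|$. Minimizing separately in the two components gives (1) and (2). ∎

**Example 2.** In Example 1, merge $q_1,\dots,q_n$. Both before and after merging, the only finite value of $\rho$ is $\rho(\varepsilon,a)=2$. The finite values of $\lambda$ are $\lambda(\varepsilon,\varepsilon)=\lambda(a,\varepsilon)=0$ and $\lambda(\varepsilon,a)=1$. By Proposition 3, the quotient is exact.

### 4.2 Elimination of the environment

Under $\|_\land$, an environment can single out one window. Under $\|_\lor$, it cannot conceal a revelation made by the component. It can only lengthen unwanted windows by inserting its own local events between shared events. The following definition lists the windows that escape this treatment.

**Definition 3.** A window $(u',v')$ is *subordinate* to $(u,v)$ if $u'v'$ is a prefix of $uv$, and $|u'|\ge|u|$ or $|v'|\le1$. For $\|_\lor$, put
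$$\Phi_G(u,v)=\min\{\rho_G(u',v') : (u',v')\text{ subordinate to }(u,v)\},\qquad \Psi_G=\min\{\Phi_G,\lambda_G\}.$$
For $\|_\land$, put $\Phi_G=\Psi_G=\rho_G$.

**Theorem 1.** *Let $G$ and $H$ be components, $\theta\ge1$ and $\beta\ge0$. The following are equivalent.*

1. *$H\preceq_{\theta,\beta}G$.*
2. *$\Phi_H\le\theta\Phi_G+\beta$ and $\Psi_H\le\theta\Psi_G+\beta$.*
3. *$\Phi_H\le\theta\rho_G+\beta$ and, in the case of $\|_\lor$, also $\Psi_H\le\theta\lambda_G+\beta$.*

*Proof.* *1 implies 2.* Let $e$ be a new event. For strings $x,y$ over $\Gamma\cup\{e\}$, define an environment $T_{x,y}$ over this alphabet. It contains a path labeled $xy$ from an initial state, and its only secret state is the state reached by $x$ on this path. If $y\ne\varepsilon$, it also contains a disjoint path from a second initial state, labeled by $xy$ without its last event. The language of $T_{x,y}$ consists of the prefixes of $xy$, and its only revealing pair is $(x,y)$.

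Fix a window $(u,v)$ and let $F\in\{G,H\}$. By (1), $d(F\|_\land T_{u,v})=\rho_F(u,v)$, which settles the case of $\|_\land$.

For $\|_\lor$, let $p\in\mathbb N$ and obtain $x$ from $u$ by inserting $e^p$ after every event. Let $T=T_{x,v}$, and let $T_0$ be the same automaton with no secret state. Then $\bar\rho_T$ is $0$ at $(u,v)$ and $\infty$ elsewhere, while $\bar\rho_{T_0}=\infty$.

The function $\bar\lambda_T=\bar\lambda_{T_0}$ is $0$ on windows subordinate to $(u,v)$. It is at least $p$ on every other window $(u',v')$. Indeed, either $u'v'$ is not a prefix of $uv$, or $e^p$ lies between the first two events of $v'$. Thus (2) gives
$$\begin{aligned}
\min\{\Phi_F(u,v),p\}&\le d(F\|_\lor T_0)\le\Phi_F(u,v),\\
\min\{\Psi_F(u,v),p\}&\le d(F\|_\lor T)\le\Psi_F(u,v).
\end{aligned}$$
Apply condition 1 to $T_0$ and $T$, and let $p\to\infty$.

*2 implies 3.* Every window is subordinate to itself, so $\Phi_G\le\rho_G$. For $\|_\lor$ we also have $\Psi_G\le\lambda_G$.

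*3 implies 1.* Let $T$ be an environment. For $\|_\land$, we have $\rho_H+\bar\rho_T\le\theta(\rho_G+\bar\rho_T)+\beta$, and (1) applies.

For $\|_\lor$, Lemma 4 in the Appendix shows that $\bar\lambda_T$ does not increase on passing to a subordinate window. Together with (2) and $\bar\lambda_T\le\bar\rho_T$, this gives the first inequality in each of the following lines, at every window:
$$\begin{aligned}
d(H\|_\lor T)&\le\Phi_H+\bar\lambda_T\le\theta(\rho_G+\bar\lambda_T)+\beta,\\
d(H\|_\lor T)&\le\Psi_H+\bar\rho_T\le\theta(\lambda_G+\bar\rho_T)+\beta.
\end{aligned}$$
Minimize over windows and apply (2) to $G$. ∎

In particular, $H$ is an exact abstraction of $G$ if and only if $\Phi_H=\Phi_G$ and $\Psi_H=\Psi_G$.

### 4.3 Cost graphs

The next construction follows one run together with all of its non-secret alternatives. It is a weighted form of the verification structure of Balun and Masopust [4].

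**Proposition 4.** *Let $G$ be a component with $N$ states.*

1. *There is a graph with at most $(N+2)2^N$ nodes, a source and a target, whose edges have labels in $\Gamma\cup\{\varepsilon\}$ and weights in $\{0,1\}$, such that $\Phi_G(\varepsilon,v)$ is the least weight of a source-to-target path labeled $v$.*
2. *Encode $(u,v)$ as $u{\bullet}v{\bullet}$, where $\bullet$ is a new letter. One can construct distance automata that compute $\rho_G$, $\lambda_G$, $\Phi_G$ and $\Psi_G$ on these encodings, and $\infty$ on all other words.*

*Proof.* The graph has three layers. The first consists of the sets $X\subseteq Q$, with source $Q^\circ\cdot\varepsilon$. The second consists of the pairs $(q,Y)\in Q\times2^Q$. The third is the target $\top$. For $\sigma\in\Sigma_G$, the edges are as follows.

| Edge | Condition | Label | Weight |
|---|---|---|---|
| $X\to X\cdot\sigma$ | | $P(\sigma)$ | 0 |
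| $X\to(q,X\setminus Q^S)$ (entry) | $q\in X$ | $\varepsilon$ | 0 |
| $(q,Y)\to(q',Y\cdot\sigma)$ | $q\overset{\sigma}{\Rightarrow}q'$ | $P(\sigma)$ | 1 |
| $(q,\emptyset)\to\top$ (exit) | | $\varepsilon$ | 0 |
| $\top\to\top$ | $\sigma\in\Gamma$ | $\sigma$ | 0 |

Consider a source-to-target path that follows $s$ in the first layer and $t$ in the second. Such a path exists exactly when some state of $Q^\circ\cdot s$ executes $t$ and no non-secret state of that set does, that is, when $(s,t)$ is revealing. Its weight is $|t|$.

The least weight for the label $v$ is thus the minimum of $\rho_G(u',v')$ over all windows with $u'v'$ a prefix of $v$. This proves part 1 for $\|_\lor$. For $\|_\land$, delete the edges with labels in $\Gamma$ from the first and third layers.

For part 2, take the product of the full graph with a finite control that reads the two separators, the second at $\top$. For $\rho_G$, the control requires that the shared events before the first separator are read in the first layer, and the others in the second. For $\Phi_G$ under $\|_\lor$, it requires that entry occurs after the first separator or that at most one shared event is read in the second layer. The $\varepsilon$-edges are then absorbed into the following letter by a shortest-path computation.

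The function $\lambda_G$ is the function $\rho$ of the automaton obtained by making all states of $G$ secret. The minimum of two functions is computed by a disjoint union. ∎

## 5 Computing small abstractions

Section 5.1 treats arbitrary alphabets and allows a small distortion. Section 5.2 treats the alphabets for which none is needed. Both are computability results, and we make no claim of efficiency.

### 5.1 Abstraction with linear distortion

**Theorem 2.** *Given $\Gamma$, a component $G$ and an integer $k\ge1$, one can compute a $(1+1/k)$-abstraction of $G$ over $\Sigma_G$ with no more states than any exact abstraction over $\Sigma_G$. Likewise, one can compute a quotient that is a $(1+1/k)$-abstraction and has no more states than any exact quotient.*

*Proof.* For functions $f,g$ given by distance automata, apply Proposition 2 to $kf$ and $(k+1)g$ with $\delta=1/(k+1)$. The answer is "yes" if $f\le g$, and an answer "yes" implies $f\le(1+1/k)g$.

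Up to isomorphism, there are finitely many automata over $\Sigma_G$ with at most as many states as $G$. List them, or only the quotients of $G$, in order of their number of states. For each candidate $H$, use Proposition 4 to run the above test on $\Phi_G,\Phi_H$ and on $\Psi_G,\Psi_H$, each in both orders. Return the first candidate that receives four answers "yes".

By Theorem 1, every exact candidate passes, including $G$ itself, and every candidate that passes is a $(1+1/k)$-abstraction. ∎

The output $H$ preserves infinite-step opacity exactly. It also preserves $K$-step opacity exactly for all $K<k$, because then $(1+1/k)K<K+1$. For larger $K$, if $H\|T$ is $\lfloor(1+1/k)K\rfloor$-step opaque, then $G\|T$ is $K$-step opaque.

### 5.2 Exact abstraction

**Theorem 3.** *Let $\Sigma\supseteq\Gamma$ be an alphabet with $|\Gamma|\le1$ or $\Sigma=\Gamma$. Exactness is decidable for components over $\Sigma$. Hence a smallest exact abstraction over $\Sigma$ and a smallest exact quotient are computable.*

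*Proof.* Suppose first that $|\Gamma|\le1$, so that a window is determined by two lengths. Write a pair $(s,t)$ as $s$ followed by a copy of $t$ in a disjoint alphabet. The construction in Proposition 4 shows that the revealing pairs form an effectively regular language. So do the pairs with $st\in L(G)$.

By Parikh's theorem [13], the corresponding sets of triples $(|P(s)|,|P(t)|,|t|)$ are effectively definable in Presburger arithmetic. Subordination and minima are also definable. The equalities $\Phi_G=\Phi_H$ and $\Psi_G=\Psi_H$ are therefore Presburger sentences, and so are decidable.

Suppose next that $\Sigma=\Gamma$. Then $\rho$ and $\lambda$ take only the values $|v|$ and $\infty$ at $(u,v)$. For $\theta=1$ and $\beta=0$, condition 3 of Theorem 1 requires $\Phi_H(u,v)\le|v|$ wherever $\rho_G$ is finite. For $\|_\lor$, it also requires $\Psi_H(u,v)\le|v|$ wherever $\lambda_G$ is finite.

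If $v\ne\varepsilon$, every subordinate window has $|v'|\le|v|$, so these inequalities say that their left sides are finite. If $v=\varepsilon$, they say that the left sides are zero. The words on which a distance automaton is finite, or zero, form effectively regular languages. Thus $H\preceq_{1,0}G$ reduces to inclusions between regular languages, and so does $G\preceq_{1,0}H$.

In both cases, the enumeration used for Theorem 2 now finds a smallest exact candidate. ∎

## 6 A lower bound for abstraction algorithms

This section treats all remaining alphabets. Section 6.1 constructs a family of components. Section 6.2 shows that they either collapse to constant size or can hardly be reduced at all. Section 6.3 derives the following theorem.

**Theorem 4.** *Let $\Sigma\supsetneq\Gamma$ and $|\Gamma|\ge2$. Consider any algorithm that maps each component over $\Sigma$ to an asymptotically exact abstraction, possibly with different local events. There are a constant $C$ and a $C$-state automaton $\tilde G$ such that, for every $n>C$, some $n$-state component $G$ over $\Sigma$ has both of the following properties.*

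1. *$\tilde G$ is an exact quotient of $G$.*
2. *The output of the algorithm on $G$ has more than $n-\log_2n-C$ states.*

### 6.1 Construction of the components

The component will process its shared input in blocks. It reads each block either by simulating a given min-plus automaton or by taking a bypass. A long shift register makes certain uses of the bypass non-revealing. The register matters only if the bypass is ever faster than the simulation.

Fix distinct $a,b\in\Gamma$ and $c\in\Sigma\setminus\Gamma$. No other event labels a transition. Let $\mathcal A$ be a min-plus automaton as in Proposition 1, over an alphabet $A$, and let $f$ be its function.

**Blocks.** Extend $\mathcal A$ to a min-plus automaton $\mathcal B$ with four new letters $\#,\diamond,0,1$ and four new states $q_0,g,h,h'$. Its only initial state is $q_0$, and its final states are $g$ and $h'$. The new transitions all have weight $0$:

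- on $\#$, from each of $q_0,g,h'$ to $h$ and to every initial state of $\mathcal A$;
- on $\diamond$, from every final state of $\mathcal A$ to $g$, and from $h$ to $h'$;
- self-loops on $A$ at $h$, and on $0$ and $1$ at both $g$ and $h'$.

The accepted words are the nonempty sequences of *blocks* $\#w{\diamond}y$, with $w\in A^*$ and $y\in\{0,1\}^*$. Independently for each block, a run either passes through $\mathcal A$ and $g$, at least weight $f(w)$, or takes the *bypass* through $h$ and $h'$, at weight $0$. The weight $f(w)$ is attained when it is finite. We call the self-loop on $1$ at $h'$ *flagged*.

**The part starting in the secret state.** Number the six letters $\gamma_1,\dots,\gamma_6$. Encode $\gamma_i$ as $\langle\gamma_i\rangle=b^ia$, and extend this injective code to words. Replace each transition of $\mathcal B$ with letter $\gamma_i$ and weight $\omega$ by a path through new states, labeled
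$$c^{2+\omega}\,b^i\,a\quad\text{if it is not flagged},\qquad c\,b^i\,c\,a\quad\text{if it is flagged}.$$
Add a state $q_f$ and transitions $g\xrightarrow{a}q_f$ and $h'\xrightarrow{a}q_f$.

Paths from $q_0$ to $q_f$ correspond to accepting runs $\pi$ of $\mathcal B$. If $\pi$ reads $x$, the label $t_\pi$ of its path satisfies
$$P(t_\pi)=\langle x\rangle a,\qquad |t_\pi|=\ell(x)+\mathrm{wt}(\pi),\qquad\text{where }\ell(x)=|\langle x\rangle|+2|x|+1.$$
The string $t_\pi$ begins with $c$ and ends with $aa$. The factor $ca$ occurs in it exactly at the ends of flagged steps.

**The part starting in non-secret states.** For $m\ge2$, add new states and the transitions
$$\begin{gathered}
o\xrightarrow{a,b}o,\qquad z\xrightarrow{b,c}z,\qquad z\xrightarrow{a}z'\xrightarrow{c}z,\qquad z\xrightarrow{c}r_{\rm in}\xrightarrow{a}r_1,\\
r_i\xrightarrow{b,c}r_i\quad(1\le i\le m),\qquad r_i\xrightarrow{a}r_{i+1}\quad(1\le i<m),\\
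r_m\xrightarrow{c}r_{\rm out}\xrightarrow{a}z_\infty,\qquad z_\infty\xrightarrow{a,b,c}z_\infty.
\end{gathered}$$

Let $G_{\mathcal A,m}$ be the union of the two parts, with initial states $q_0,o,z$ and the single secret state $q_0$. Let $\tilde G_{\mathcal A}$ be its quotient obtained by merging $r_1,\dots,r_m$. This quotient does not depend on $m$. If it has $C$ states, then $G_{\mathcal A,m}$ has $m+C-1$.

### 6.2 Sizes of the abstractions

In either automaton, call an accepting run $\pi$ of $\mathcal B$ *covered* if $z$ executes $t_\pi$.

Since $q_0$ has no incoming transition, every revealing pair has the form $(\varepsilon,t)$, where $q_0$ executes $t$ and neither $o$ nor $z$ does. The label of a path from $q_0$ that does not end in $q_f$ is a prefix of a string in $(c\{b,c\}^*a)^*$, so $z$ executes it. The state $o$ executes no $t_\pi$. Hence, in both automata,
$$\rho(\varepsilon,\langle x\rangle a)=\ell(x)+\min\{\mathrm{wt}(\pi):\pi\text{ is an uncovered accepting run on }x\},\tag{3}$$
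and $\rho$ is infinite at all other windows.

As $t_\pi$ ends with $aa$, a path from $z$ labeled $t_\pi$ cannot stay within $\{z,z'\}$. It must enter $r_1$ at the end of a flagged step. In $G_{\mathcal A,m}$, a path that does so at step $j$ is in $r_m$ after step $j+m-1$, if that step exists. It survives step $j+m$ exactly when that step is flagged, and it then reaches $z_\infty$. This proves the following facts.

- **(F1)** In both automata, a run without flagged steps is uncovered.
- **(F2)** In $G_{\mathcal A,m}$, a run with flagged steps $j$ and $j+m$ is covered.
- **(F3)** In $G_{\mathcal A,m}$, a run is uncovered if, for each flagged step $j$, step $j+m$ exists and is not flagged.

**Lemma 1.** *If $\mathcal A$ is nonpositive, then $\tilde G_{\mathcal A}$ is an exact abstraction of $G_{\mathcal A,m}$ for every $m\ge2$.*

*Proof.* Each block can be read through $\mathcal A$ at weight $f(w)\le0$. So every accepted word has a run of least weight that avoids the bypass. By (F1), this run is uncovered in both automata, and by (3) they have the same function $\rho$.

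Because of the state $o$, both have $\lambda(u,v)=|v|$ when $uv\in\{a,b\}^*$. Both have $\lambda(u,v)=\infty$ otherwise. Proposition 3 now gives exactness. ∎

The next proof uses the standard fooling set for set disjointness [14]. As in [10], repetition turns a gap of one into a linear gap. We exchange two cycles of a path, which preserves its weight.

**Lemma 2.** *If $\mathcal A$ is not nonpositive and $m\ge2$, then every asymptotically exact abstraction of $G_{\mathcal A,m}$ has more than $m-\log_2m-1$ states.*

*Proof.* Write $G=G_{\mathcal A,m}$ and choose $w_0$ with $1\le f(w_0)\le\infty$. For a component $F$, put $\varphi_F(x)=\Phi_F(\varepsilon,\langle x\rangle a)$. No proper prefix of $\langle x\rangle a$ ends with $aa$. Hence $\varphi_G(x)$ equals the right side of (3), for both composition operators.

*Values of $\varphi_G$.* For $y,y'\in\{0,1\}^m$, define the block
$$[y,y']=\#w_0{\diamond}\,y\,y'\,0^m.$$
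It *clashes* if $y$ and $y'$ have a $1$ in the same position. Let $x$ be a nonempty sequence of such blocks.

If no block clashes, the run that always takes the bypass has weight $0$ and is uncovered by (F3). In general, (F2) forces an uncovered run to read every clashing block through $\mathcal A$, at weight at least $1$. No block contributes a negative weight. Therefore
$$\begin{aligned}
\varphi_G(x)&=\ell(x)&&\text{if no block clashes},\\
\varphi_G(x)&\ge\ell(x)+j&&\text{if at least }j\text{ blocks clash}.
\end{aligned}\tag{4}$$

*A cheap path for a small abstraction.* Suppose that $H$ is asymptotically exact and has $N\le m-\log_2m-1$ states. Since $N\ge1$, we have $m\ge4$ and $N+2<m$. The graph of $H$ from Proposition 4 thus has at most $(N+2)2^N<2^{m-1}$ nodes.

Let $\bar y$ denote the bitwise complement of $y$. Let $R$ be the concatenation of all $2^m$ blocks $[y,\bar y]$, in any order. None of them clashes. With $L=\ell(R)-1$, equation (4) gives $\varphi_G(R^j)=Lj+1$ for all $j\ge1$.

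Choose $\theta>1$ with $\theta^2L<L+1$, and take the corresponding $\beta$ from Definition 2. By Theorem 1, the graph of $H$ has a source-to-target path labeled $\langle R^j\rangle a$ of weight at most $\theta(Lj+1)+\beta$.

*Exchanging cycles.* In each block $[y,\bar y]$, record the node of this path reached immediately after the code of $y$. Within each copy of $R$, there are $2^m$ records and fewer than $2^{m-1}$ nodes. So three records coincide. Let them belong to the distinct strings $y_1,y_2,y_3$, in this order:
$$\cdots y_1\mid\bar y_1\cdots y_2\mid\bar y_2\cdots y_3\mid\bar y_3\cdots$$
The two middle parts of the path are cycles at the same node. Exchanging them gives a path of the same weight, which reads the code of
$$\cdots y_1\mid\bar y_2\cdots y_3\mid\bar y_1\cdots y_2\mid\bar y_3\cdots$$
This is again a sequence of blocks of the above form. It contains $[y_1,\bar y_2]$, $[y_3,\bar y_1]$ and $[y_2,\bar y_3]$. If none of these clashed, then $y_1\le y_2\le y_3\le y_1$ bitwise, contrary to distinctness.

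Perform this exchange in each of the $j$ copies of $R$. The resulting word $x_j$ has at least $j$ clashing blocks. It is a rearrangement of $R^j$, so $\ell(x_j)=Lj+1$. By (4) and Theorem 1,
$$(L+1)j+1\ \le\ \varphi_G(x_j)\ \le\ \theta\varphi_H(x_j)+\beta\ \le\ \theta^2(Lj+1)+(\theta+1)\beta.$$
Since $\theta^2L<L+1$, this fails for large $j$. ∎

### 6.3 From sizes to algorithms

The last step is an enumeration argument of the kind that Hartmanis [15] used to study succinctness.

*Proof of Theorem 4.* Let $U$ be the set of nonpositive automata in the class of Proposition 1. Its complement is recursively enumerable, by searching for a word $w$ with $f(w)>0$. Since $U$ is undecidable, $U$ is not recursively enumerable.

Let $V$ be the set of automata $\mathcal A$ in that class such that, for some $m\ge2$, the algorithm's output on $G_{\mathcal A,m}$ has at most $m-\log_2m-1$ states. The set $V$ is recursively enumerable, and $V\subseteq U$ by Lemma 2. Hence there is some $\mathcal A\in U\setminus V$.

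Let $\tilde G=\tilde G_{\mathcal A}$ and let $C$ be its number of states. Given $n>C$, take $m=n-C+1$ and $G=G_{\mathcal A,m}$, which has $n$ states. Lemma 1 gives property 1. Since $\mathcal A\notin V$, the output on $G$ has more than
$$m-\log_2m-1\ \ge\ n-\log_2n-C$$
states, which is property 2. ∎

Theorem 4 applies to opaque observation equivalence and to every computable improvement of it that remains exact, whatever its running time. Together with Theorem 3, it classifies the alphabets.

**Corollary 1.** *Fix $\Sigma\supseteq\Gamma$. For components over $\Sigma$, each of the following is possible if and only if $|\Gamma|\le1$ or $\Sigma=\Gamma$: computing a smallest exact abstraction over $\Sigma$, computing a smallest exact quotient, and deciding whether a given quotient is exact.*

*Proof.* Theorem 3 gives the positive cases. In the other cases, Theorem 4 rules out the first two tasks. An algorithm for the third would solve the second by enumeration. ∎

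For a single $n$-state automaton, $(2^n-2)$-step opacity already implies infinite-step opacity [3]. No such cutoff can be computed for abstraction.

**Corollary 2.** *Let $\Sigma\supsetneq\Gamma$ and $|\Gamma|\ge2$. For every computable $B\colon\mathbb N\to\mathbb N$, there are $n$, an $n$-state component over $\Sigma$, and a quotient of it that is not exact, although in every environment it preserves infinite-step opacity and $K$-step opacity for all $K\le B(n)$.*

*Proof.* Otherwise the quotient computed in Theorem 2 with $k=B(n)+1$ would always be a smallest exact quotient, contrary to Corollary 1. ∎

## 7 Conclusion

For automata that synchronize on observable events, with disjunctive or conjunctive secrets, we determined the alphabets over which a component can be reduced optimally while preserving $K$-step opacity for all $K$. Two shared events and one observable local event already make every algorithm miss almost all of the possible reduction on some components. An error of $o(K)$ does not help, whereas an error of $\delta K$ makes the optimal size attainable for every $\delta>0$.

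We have not determined whether the term $\log_2n$ in Theorem 4 can be removed. It also remains to find efficient reduction rules that exploit local events within a prescribed distortion.

## Appendix

The first lemma is the delayed form of the known product property of observers [1, 8, 16].

**Lemma 3.** *Let $s,t$ be strings over $\Sigma_G\cup\Sigma_T$, with projections $s_G,t_G$ and $s_T,t_T$ to the two alphabets. Then $E_{G\|T}(s,t)=E_G(s_G,t_G)\times E_T(s_T,t_T)$.*

*Proof.* We claim that $(q,r)\overset{s}{\Rightarrow}(q',r')$ if and only if $q\overset{s_G}{\Rightarrow}q'$ and $r\overset{s_T}{\Rightarrow}r'$. A path of the composition projects to two such paths.

Conversely, given the two paths, follow $s$ event by event. Before each event, let each automaton that takes part in it perform the preceding $\tau$-moves of its own path. At the end, perform the remaining $\tau$-moves. No $\tau$-move needs a partner, so this is a path of the composition. Apply the claim to $s$ and to $t$. ∎

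**Lemma 4.** *If $(u',v')$ is subordinate to $(u,v)$, then $\bar\lambda_T(u',v')\le\bar\lambda_T(u,v)$ for every component $T$.*

*Proof.* We may assume that $\lambda_T(u,v)$ is finite and attained by $(s,t)$. If $v'=\varepsilon$, some prefix of $st$ projects to $u'$, so $\bar\lambda_T(u',v')=0$.

Otherwise, let $t'$ be the factor of $st$ from shared event number $|u'|+1$ through shared event number $|u'v'|$, and let $s'$ be the preceding prefix. Then $s't'\in L(T)$, $P(s')=u'$ and $P(t')=v'$. If $|v'|=1$, then $t'$ contains no local event. If $|u'|\ge|u|$, then $t'$ is a factor of $t$. In both cases $t'$ has at most as many local events as $t$. ∎
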